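# A Square-Root Law for Random Bimatrix Games of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bimatrix game has rank $r$ if its two payoff matrices add up to a matrix of rank $r$. This paper counts the Nash equilibria of the random $n\times n$ game $(A,-A+\theta ab^\top)$, where $a$ and $b$ have $r$ columns and all entries of $A,a,b$ are independent standard normal variables. For fixed $r\ge1$ and $n\to\infty$, it proves three results.
(1) For fixed $\theta>0$, the expected number of equilibria is asymptotic to $K_r(\theta)\,n^{r/2}$, with an explicit positive constant.
(2) For fixed $\theta>0$, the number of equilibria has the order $n^{r/2}$ with probability bounded away from zero.
(3) For $\theta=\vartheta\sqrt{2/n}$ with fixed $\vartheta>0$, the expected number has a finite limit, which for rank one is $1+\frac2\pi(\vartheta-\arctan\vartheta)$.

## 1. Introduction

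A Nash equilibrium is most useful as a prediction when the game has few other equilibria. For two players, their number depends strongly on how far the players' interests are opposed. A generic zero-sum game has exactly one equilibrium. An $n\times n$ game with two independent Gaussian payoff matrices has $e^{(0.2816\ldots+o(1))n}$ equilibria in expectation (McLennan and Berg, 2005).

Kannan and Theobald (2010) graded the games between these extremes by the rank of the payoff sum. Adsul, Garg, Mehta, Sohoni and von Stengel (2021) showed that the equilibria of a rank-1 game $(A,-A+ab^\top)$ are the points where a path meets a hyperplane. The path consists of solutions to parameterized zero-sum games and depends only on $A$ and $b$. The hyperplane depends only on $a$. They find one crossing in polynomial time, and propose large rank-1 games as economic models. With payoffs of exponentially different sizes there can be $2^n-1$ crossings (see also von Stengel, 2012).

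We ask how often the path meets the hyperplane when nobody has designed the payoffs. If $A,a,b$ have independent standard normal entries, the expected number of crossings is asymptotic to a constant times $\sqrt n$, where the constant is about $0.4$. For any fixed rank $r$ it is asymptotic to a constant times $n^{r/2}$. This is not caused by rare games, because that order is attained with probability bounded away from zero. We also find the limit of the expectation when the low-rank term is scaled down by a factor of order $1/\sqrt n$. It increases from one to infinity with the constant in that factor.

Informally, the square root arises as follows. Along the path, the row player's strategy solves a square linear system whose size is proportional to $n$. Such a system is nearly singular, so the strategy moves about $\sqrt n$ times faster than the parameter and has to turn back often. Each unit of rank contributes one such factor.

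Earlier counts for random bimatrix games concern other models. Berg and Weigt (1999) use methods of statistical mechanics to find exponential growth rates for entrywise correlated payoffs. Roberts (2006) treats zero-sum and coordination games with Cauchy entries. For random zero-sum games, Berg and Engel (1998) predicted the distribution of the optimal weights, Cosson and Massoulié (2026) found the order of the value, and Zhou (2026) gives limit laws for value, support and weights. Those results concern a single point of our path. Adsul et al. (2021) suggest that smoothed analysis could bound the number of path segments, and hence of equilibria, by a polynomial. We treat the centered Gaussian model only, but obtain exact asymptotics. We know of no earlier lower bound that grows with $n$ for random games of fixed rank.

Section 2 expresses the expected number of equilibria as an integral over the parameter. Section 3 describes the equilibrium for a fixed parameter, and Section 4 its derivative. In Section 5 we evaluate the integral. Section 6 shows that the path is rough, and deduces the lower bound with positive probability. Section 7 lists open questions.

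## 2. Random games and rank reduction

In this section we define the model and reduce the count to a question about zero-sum games.

Vectors are columns, and $\mathbf 1$ is the all-one vector. We write $|\cdot|$ for the Euclidean norm (of all entries, for a matrix) and $\|\cdot\|$ for the operator norm. A random vector or linear map is *standard* if its coordinates in orthonormal bases are independent $N(0,1)$ variables. Its density, in any dimension, is $\varphi$.

**Definition 1.** The *random game of rank $r$ and strength $\theta>0$* is $(A,B)$ with $B=-A+\theta ab^\top$, where $A\in\mathbb R^{n\times n}$ and $a,b\in\mathbb R^{n\times r}$ are independent and standard. Its number of Nash equilibria is $Z$.

Throughout, $r\ge1$ is fixed and $n$ is large. Either $\theta$ is fixed, or $\theta=\vartheta\sqrt{2/n}$ with fixed $\vartheta>0$. The letter $C$ denotes positive constants that depend only on fixed quantities and may change from line to line.

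An event is *negligible* if its probability decays faster than every power of $n$, uniformly in the stated range of parameters. Its complement holds *with overwhelming probability* (w.o.p.). By standard estimates, w.o.p.

$$\|A\|\le3\sqrt n,\qquad \|b\|\le2\sqrt n,\qquad \max|b_{jl}|\le\log n,\qquad \textstyle\sum b_{jl}^4\le4rn. \tag{1}$$

We use the rank reduction of Adsul et al. (2021, Section 3), in the form with $r$ parameters due to Adsul, Garg, Mehta and Sohoni (2011). For $\lambda\in\mathbb R^r$ let $B_\lambda=-A+\mathbf 1(b\lambda)^\top$. The game $(A,B_\lambda)$ has the same best responses as the zero-sum game $(-B_\lambda,B_\lambda)$. If $\lambda=\theta a^\top x$ for a mixed strategy $x$, then $x^\top B=x^\top B_\lambda$. Hence $(x,y)$ is an equilibrium of $(A,B)$ exactly when it is an equilibrium of $(A,B_\lambda)$ for this $\lambda$.

For sets $I$ of rows and $J$ of columns of equal size $k\ge1$, let

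$$\Delta=\left|\det\begin{pmatrix}A_{IJ}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}\right|.$$

This number is almost surely nonzero, and is unchanged if $B_\lambda$ replaces $A$. The *cell* of $(I,J)$ is the set of $\lambda$ for which $(A,B_\lambda)$ has an equilibrium $(x(\lambda),y(\lambda))$ with supports $I,J$ and no pure best responses outside them. This is then the only equilibrium of that game, because zero-sum equilibria are exchangeable and $\Delta\ne0$.

The cells are disjoint open polyhedra. On each cell, $y(\lambda)$ is constant and $x(\lambda)$ is affine, with an $n\times r$ derivative that we call $D$.

Each of $A,B,B_\lambda$ has a density, so $(A,B)$ and, for given $\lambda$, $(A,B_\lambda)$ are almost surely nondegenerate. Thus a given $\lambda$ almost surely lies in a cell, and so do the parameters of all equilibria of $(A,B)$. With $\lambda=\theta\omega/\sqrt n$, the number $Z$ is therefore the number of zeros of

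$$f(\omega)=\omega-\sqrt n\,a^\top x(\lambda),\qquad\text{where}\quad f'(\omega)=\mathrm{Id}-\theta a^\top D. \tag{2}$$

We count zeros with the Kac–Rice formula (see Azaïs and Wschebor, 2009, Chapter 6). Let $u$ be standard and $F(z)=L(z)u+F_0(z)$, where $L$ and $F_0$ are smooth, $L(z)$ is surjective, and $z$ ranges over a manifold of the same dimension as $F(z)$. Let $p_z$ be the density of $F(z)$. Then, for measurable $\psi\ge0$,

$$\mathbb E\sum_{F(z)=0}\psi(z,u)=\int p_z(0)\,\mathbb E\big[\,|\det F'(z)|\,\psi(z,u)\ \big|\ F(z)=0\big]\,dz. \tag{3}$$

In this setting, (3) is the area formula for the projection of the manifold $\{(z,u)\mid F(z)=0\}$ to $u$.

For the equilibrium $(x,y)$ at $\lambda$, put

$$\xi=x/|x|,\qquad\eta=y/|y|,\qquad s=\mathbf 1^\top\xi=1/|x|,\qquad t=\mathbf 1^\top\eta=1/|y|,$$

so that $1\le s,t\le\sqrt k$. For $v\in\mathbb R^r$ let

$$a_v=a+\xi(v-a^\top\xi)^\top,\qquad T_v=|\det(\mathrm{Id}-\theta a_v^\top D)|.$$

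**Lemma 2.** *We have $\mathbb EZ=\int_{\mathbb R^r}H(\omega)\,d\omega$, where*

$$H(\omega)=\mathbb E\big[(s/\sqrt n)^r\,\varphi(v)\,T_v\big],\qquad v=s\omega/\sqrt n .$$

*Proof.* Fix $A,b$ and apply (3) to $f$ on each cell, with $u=a$. The equation $f(\omega)=0$ says $a^\top\xi=v$. Under this condition $a$ has the law of $a_v$, and the density of $f(\omega)$ at zero is $(s/\sqrt n)^r\varphi(v)$. Now average over $A,b$. ∎

## 3. The equilibrium for a fixed parameter

The main result of this section is Lemma 4. It shows that each equilibrium strategy is, up to scale, the part of a nearly standard vector that lies above a certain level.

Fix $\lambda$ and let

$$\ell=\sqrt n\,|\lambda|,\qquad w=s|\lambda|,\qquad\kappa=\sqrt{1+w^2}.$$

In this and the next section we assume $1/n\le\ell\le n$. After a rotation of $\mathbb R^r$, we may assume $b\lambda=|\lambda|b_1$, where $b_1,\dots,b_r$ are the columns of $b$. The normalized payoff vectors of the two players are

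$$p=A\eta,\qquad q=B_\lambda^\top\xi/\kappa=(wb_1-A^\top\xi)/\kappa. \tag{4}$$

Their largest components are $\alpha$ and $\beta$, attained exactly on $I$ and $J$. We call $\mathcal P=(\xi,\eta,p,q)$ the *profile*.

Regard the profile as constant, and let $\mathbb P_0$ be the Gaussian law of $(A,b)$ conditioned on the linear equations (4). With $q'=(b_1+wA^\top\xi)/\kappa$ we have

$$b_1=(wq+q')/\kappa,\qquad A^\top\xi=(wq'-q)/\kappa. \tag{5}$$

The following objects are uncorrelated with each other and with $(p,q)$, so they are *independent and standard under $\mathbb P_0$*:

- the component of $q'$ orthogonal to $\eta$;
- the restriction of the bilinear form $A$ to $\xi^\perp\times\eta^\perp$;
- the columns $b_2,\dots,b_r$.

The remaining component of $q'$ is constant. Indeed, $\xi^\top A\eta=\alpha s$ and (5) give $\eta^\top q'=(\kappa\alpha s+\beta t)/w$.

We now work in $\mathbb R^I$ and $\mathbb R^J$. For $z\in\mathbb R^J$ let $\tilde z=z-\mathbf 1\eta^\top z/t$, the projection along $\mathbf 1$ onto $\eta^\perp$. Then $|\tilde\eta|^2=k/t^2-1$. Applying this projection to the columns of $b_J$ gives a matrix $\tilde b$.

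For $k\ge2$, let $\cos\phi=s/\sqrt k$, where almost surely $0<\phi<\pi/2$. Choose an orthonormal basis $R=(e,R')$ of $\mathbf 1^\perp\subset\mathbb R^I$ with $e=\xi\sin\phi+\xi'\cos\phi$, where $\xi'$ is a unit vector orthogonal to $\xi$ in the span of $\xi$ and $\mathbf 1$. The columns of

$$M=A_{IJ}^\top R=(g,G_0),\qquad g=A_{IJ}^\top e,$$

lie in $\eta^\perp$, so we view $M$ as a square matrix of order $k-1$.

**Lemma 3.** *Let $k\ge2$.*

(a) *$\Delta=t\sqrt k\,|\det M|$. The rows of $D$ in $I$ form the matrix $RM^{-1}\tilde b$, and the other rows are zero.*

(b) *Under $\mathbb P_0$ there are standard vectors $\zeta,\zeta'$ in $\eta^\perp\subset\mathbb R^J$ such that*

$$g=\zeta\cos\phi+\frac{w\zeta'+\beta t\,\tilde\eta}{\kappa}\sin\phi,\qquad \tilde b_1=\frac{\zeta'}\kappa+\mu\tilde\eta,\qquad \mu=\frac{\alpha s+\beta t/\kappa}{w}. \tag{6}$$

*Here $\zeta'$ is a function of $b_1$, the matrix $G_0$ is standard, and $b,\zeta,G_0$ are independent.*

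*Proof.* (a) Write the first $k$ columns of the bordered matrix in an orthonormal basis that starts with $\eta$. The first column becomes $(\alpha\mathbf 1,t)$. Subtracting $\alpha$ times the last column and expanding gives

$$\Delta=t\,|\det(A_{IJ}|_{\eta^\perp},\mathbf 1)|=t\sqrt k\,|\det M|. \tag{7}$$

The columns of $D$ sum to zero, and $b\lambda-A^\top x$ has equal components on $J$. Differentiation gives $D_I=Rz$ with $Mz=\tilde b$.

(b) Let $\zeta$ and $\zeta'$ be the orthogonal projections of $A_{IJ}^\top\xi'$ and $q'_J$ onto $\eta^\perp$. The orthogonal projection of $q_J=\beta\mathbf 1$ is $-\beta t\tilde\eta$. The claims follow from (5) and the list after it. ∎

A standard matrix of order $l$ has $\mathbb E\det^2=l!$ and $\mathbb E\det^4=l!\,(l+2)!/2$. By (6), $\mathbb E_0|g|^2\le(k-1)(1+\beta^2)$, and every Gaussian vector satisfies $\mathbb E|g|^4\le3(\mathbb E|g|^2)^2$. Hence

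$$\mathbb E_0\Delta^2\le t^2\,k!\,(1+\beta^2),\qquad \mathbb E_0\Delta^4\le2k^2(\mathbb E_0\Delta^2)^2. \tag{8}$$

This also holds for $k=1$, where $\Delta=1$.

Kohlberg and Mertens (1986) encode a best response and the payoff vector by their sum, from which both are recovered by cutting at a "water level" (see Adsul et al., 2021, Section 9). We use this encoding with random scale factors $\rho,\sigma>0$:

$$c=p+\rho\xi,\qquad d=q+\sigma\eta .$$

Then $\rho\xi=(c-\alpha\mathbf 1)^+$ and $\sigma\eta=(d-\beta\mathbf 1)^+$, so $(c,d,\alpha,\beta)$ determines $\mathcal P,\rho,\sigma$. Let

$$Q=(\kappa-1)(\rho+\sigma)-\alpha s-\beta t .$$

**Lemma 4.** (a) *Given the profile, $(A,b)$ has the law $\Delta^2\,d\mathbb P_0/\mathbb E_0\Delta^2$. In particular, every event $\mathcal E$ satisfies*

$$\mathbb P(\mathcal E\mid\mathcal P)\le2n\,\mathbb P_0(\mathcal E)^{1/2}. \tag{9}$$

(b) *Using additional randomness, $\rho$ and $\sigma$ can be chosen so that $(c,d,\alpha,\beta)$ has a density that is at most*

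$$n^C(1+|c|+|d|+|\alpha|+|\beta|)^3\,\varphi(c)\,\varphi(d)\,\exp\Big(-\frac{Q^2}{4(\kappa-1)}\Big).$$

*Proof.* Fix $I,J$. Apply (3) to the equations $p_I=\alpha\mathbf 1$, $q_J=\beta\mathbf 1$ in the unknowns $(\eta,\alpha,\xi,\beta)$, where $\xi,\eta$ are positive unit vectors. The Jacobian matrix has two diagonal blocks. By (7), the first has absolute determinant $\Delta/t$. The second gives $\kappa^{1-k}\Delta/s$ in the same way, because at a zero the derivative of $\kappa$ only adds multiples of the column $\mathbf 1$.

For fixed $\xi,\eta$, the vectors $p,q$ are standard and $\mathbb E\,pq^\top=-\xi\eta^\top/\kappa$. Thus only the components $\xi^\top p=\alpha s$ and $\eta^\top q=\beta t$ are correlated. With $z_\pm=\alpha s\pm\beta t$, the joint density of $p,q$ is

$$\varphi(p)\varphi(q)\,\frac\kappa w\,\exp\Big(-\frac{z_+^2}{4(\kappa-1)}+\frac{z_-^2}{4(\kappa+1)}\Big). \tag{10}$$

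A zero is the equilibrium exactly when $p_i<\alpha$ outside $I$ and $q_j<\beta$ outside $J$. On this set, (3) shows that the profile has the density (10) times $\kappa^{1-k}\mathbb E_0\Delta^2/(st)$, and that the conditional law is as in (a). Inequality (9) follows from (8) by Cauchy–Schwarz.

For (b), note that $(\rho,\sigma)\mapsto(\rho\sigma,\rho-\sigma)$ is a bijection from $(0,\infty)^2$ to $(0,\infty)\times\mathbb R$ with Jacobian $\rho+\sigma$. Given the profile, choose independently

- $\rho\sigma$ from the gamma distribution with shape $k$ and rate $\kappa$;
- $\rho-\sigma$ from the normal distribution with mean $-z_-/(\kappa+1)$ and variance $2/(\kappa+1)$.

The conditional density of $(\rho,\sigma)$ is then

$$(\rho+\sigma)\,\frac{\kappa^k(\rho\sigma)^{k-1}e^{-\kappa\rho\sigma}}{(k-1)!}\,\sqrt{\frac{\kappa+1}{4\pi}}\,\exp\Big(-\frac{((\kappa+1)(\rho-\sigma)+z_-)^2}{4(\kappa+1)}\Big).$$

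The factor $(\rho\sigma)^{k-1}$ is absorbed by the change from polar coordinates to $c_I,d_J$. Moreover,

$$\varphi(p)\varphi(q)=\varphi(c)\varphi(d)\exp\big(\alpha s\rho+\beta t\sigma+(\rho^2+\sigma^2)/2\big).$$

Express all exponents in $\rho+\sigma$ and $\rho-\sigma$. The terms with $\rho-\sigma$ or $z_-$ cancel, and the others add up to $-Q^2/(4(\kappa-1))$. The density of $(c,d,\alpha,\beta)$, where it is not zero, is therefore

$$\frac{\kappa^2}{w}\sqrt{\frac{\kappa+1}{4\pi}}\;\frac{(\rho+\sigma)\,\mathbb E_0\Delta^2}{st\,(k-1)!}\;\varphi(c)\varphi(d)\exp\Big(-\frac{Q^2}{4(\kappa-1)}\Big).$$

Now use (8), $n^{-3/2}\le w\le n$, and $\rho+\sigma\le|c|+|d|+\sqrt n(|\alpha|+|\beta|)$. ∎

To locate the water levels, let

$$m_j(\alpha)=\int_\alpha^\infty(z-\alpha)^j\varphi(z)\,dz\qquad(j=0,1,2).$$

Then $m_2=m_0-\alpha m_1$. We have $m_1^2<m_0m_2\le2m_1^2$, by Cauchy–Schwarz and because $m_2$ is log-concave. The first inequality shows that $m_1^2/m_2$ is decreasing. The ratio $m_2/m_0$ is the second moment of the density proportional to $e^{-\alpha z-z^2/2}$ on $z>0$. Hence $m_0/m_2$ increases strictly to infinity, and it equals one at zero. For each $\ell\ge0$, the equation

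$$(m_0/m_2)^2=1+\ell^2m_1^2/m_2 \tag{11}$$

therefore has a unique solution $\alpha_\ell$, which is nonnegative and continuous in $\ell$.

**Lemma 5.** *The following hold on an event of overwhelming probability.*

(a) *For every $\tau\ge n^{-1/4}$, at most $3\tau n$ indices satisfy $|c_i-\alpha|\le\tau$, and at most $3\tau n$ satisfy $|d_j-\beta|\le\tau$. Also, $\rho s,\sigma t\le Cn$.*

(b) *Either $k\ge n/10$ or $w\ge1/(C\log n)$.*

(c) *If $k\ge n^{0.95}$, then $s^2,t^2\ge k/3$ and $k\le Cn/\sqrt\ell$.*

(d) *Suppose $\ell\to\ell_0<\infty$, and let $m_j=m_j(\alpha_{\ell_0})$. Then, uniformly on the event,*

$$\frac kn\to m_0,\qquad \frac{s^2}n,\ \frac{t^2}n\to\frac{m_1^2}{m_2},\qquad \kappa\to\frac{m_0}{m_2},\qquad \frac{\beta t}{\sqrt k}-\frac{\kappa-1}{\sqrt\kappa}\to0,\qquad \frac\mu{\sqrt k}-\frac w{\kappa^{3/2}}\to0 .$$

*In particular, $k,s^2,t^2\ge n/C$ when $\ell$ is bounded.*

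*Proof.* By (1), $|p|,|q|\le5\sqrt n$, so $\alpha,\beta\in[-5,5\sqrt n]$. By Lemma 4(b), an event that is negligible for standard vectors is then also negligible for $c,d$. Thus we may assume that $|c|,|d|\le2\sqrt n$ and that all their components are at most $\log n$ in absolute value.

We may also assume that their empirical distribution functions are uniformly within $n^{-1/3}$ of the normal one. For a standard vector this fails with probability at most $2e^{-2n^{1/3}}$ (Massart, 1990). Integrating once and twice gives

$$\Big|\frac kn-m_0(\alpha)\Big|,\ \ \Big|\frac{\rho s}n-m_1(\alpha)\Big|,\ \ \Big|\frac{\rho^2}n-m_2(\alpha)\Big|\ \le\ n^{-1/4}, \tag{12}$$

and the same with $\beta,\sigma,t$. By Lemma 4(b) we may finally assume

$$|Q|\le\sqrt{\kappa-1}\,\log n. \tag{13}$$

The rest is deterministic, and (a) is immediate.

(b) If $k<n/10$, then $\alpha,\beta\ge1$ by (12). We have $\rho^2=\sum_{i\in I}(c_i-\alpha)^2\le\rho s\log n$, and likewise for $\sigma$. So (13) gives

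$$s+t\le(\kappa-1)(s+t)\log n+\sqrt{\kappa-1}\,\log n .$$

Hence $w^2\ge\kappa-1\ge1/(C\log^2n)$.

(c) Since $\varphi\le1/2$, we have $m_1\ge m_0^2/2$ and $m_2\ge m_0^3/2$. The relative errors in (12) therefore tend to zero, and $\rho,\sigma\ge n^{0.4}$. Thus $s^2=(1+o(1))\,nm_1^2/m_2\ge k/3$, and likewise for $t$.

Because $\rho+\alpha s=\xi^\top c$ and $\sigma+\beta t=\eta^\top d$, inequality (13) gives $\kappa(\rho+\sigma)\le4\sqrt n+\kappa\log n$. Consequently

$$8\sqrt n\ \ge\ \kappa\rho\ \ge\ w\rho\ =\ \ell\rho s/\sqrt n\ \ge\ \ell\sqrt n\,(k/n)^2/C .$$

(d) Since $w\le\ell\sqrt{k/n}$, the number $\kappa$ is bounded, and (b) shows that (c) applies. By (12), $m_0(\alpha)-m_0(\beta)\to0$. So if one level tends to infinity along a subsequence, both do. Then $\alpha s/\rho=(1+o(1))(m_0(\alpha)/m_2(\alpha)-1)$ tends to infinity, and so does $\beta t/\sigma$, which contradicts (13).

The levels are thus bounded, and $\alpha=\beta$ at any limit point. There, (13) gives $\kappa=1+\alpha m_1/m_2=m_0/m_2$, and $\kappa^2=1+\ell^2s^2/n$ becomes (11). Hence $\alpha,\beta\to\alpha_{\ell_0}$. With (12), this proves all limits but the last, and shows that $\rho/\sqrt k$ and $\sigma/\sqrt k$ equal $\kappa^{-1/2}+o(1)$. The last limit follows from

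$$\mu=\frac w{\kappa+1}\Big(\rho+\sigma-\frac{\beta t}\kappa\Big)-\frac Qw,\qquad \frac{|Q|}w\le\log n .\qquad∎$$

## 4. The speed of the path

We now study the Jacobian $T_v$ in Lemma 2. The first lemma bounds its second moment, and the second gives its limit law.

**Lemma 6.** *If $v$ is a function of the profile, then*

$$\mathbb E\big[|D|^2\mid\mathcal P,b\big]\le C|\tilde b|^2,\qquad \mathbb E\big[T_v^2\mid\mathcal P,b\big]\le C(1+|v|)^{2r}(1+\theta|\tilde b|)^{2r}.$$

*Proof.* If $k=1$ then $D=0$, so let $k\ge2$. Given $\mathcal P,b,g$, the matrix $G_0$ has the standard law weighted by $(\det M)^2/((k-2)!\,|g|^2)$, by Lemmas 3 and 4(a).

Choose $l$ columns of $D$, where $1\le l\le k-1$; more columns span volume zero. Their squared volume is the sum of the squared $l\times l$ minors in these columns of $M^{-1}\tilde b$. By Cramer's rule, each minor times $\det M$ is, up to sign, the determinant of $M$ with $l$ columns replaced by columns of $\tilde b$. We distinguish whether $g$ is kept or replaced. The expected squared volume is then at most

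$$\frac{\binom{k-2}{l}(k-2-l)!\,|g|^2+\binom{k-2}{l-1}(k-1-l)!}{(k-2)!\,|g|^2}\,|\tilde b|^{2l}\ \le\ (1+|g|^{-2})\,|\tilde b|^{2l},$$

where the first term is absent if $l=k-1$.

Given $\mathcal P,b$, the law of $g$ is its $\mathbb P_0$-law weighted by $|g|^2$. Hence, by (6),

$$\mathbb E\big[|g|^{-2}\mid\mathcal P,b\big]=\frac1{\mathbb E_0[\,|g|^2\mid b\,]}\le\frac1{(k-1)\cos^2\phi}\le2 .$$

The case $l=1$ gives the first claim.

For the second, expand $\det(\mathrm{Id}-\theta a_v^\top D)$ into principal minors of $\theta a_v^\top D$. A minor of order $l$ is the product of $\theta^l$, one of the above volumes, and an $l\times l$ determinant. Given $A,b$, the entries of that determinant are normal, with absolute mean at most $|v|$ and variance at most one. ∎

The limit law involves the following function of $\ell\ge0$. With $m_j=m_j(\alpha_\ell)$, let

$$\kappa_\ell=\frac{m_0}{m_2},\qquad w_\ell=\sqrt{\kappa_\ell^2-1},\qquad \nu=\frac{m_0m_2}{m_1^2}-1,$$

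$$U=\Big(1,\ \frac{w_\ell\sqrt\nu}{\kappa_\ell},\ \frac{(\kappa_\ell-1)\nu}{\kappa_\ell^{3/2}}\Big),\qquad V=\Big(0,\ \frac1{\kappa_\ell},\ \frac{w_\ell\sqrt\nu}{\kappa_\ell^{3/2}}\Big). \tag{14}$$

Let $h(\ell)$ be the distance of $V$ from the line spanned by $U$. It is positive and continuous, and $h(0)=1$.

Let $\Gamma,\Gamma'$ be independent standard $r\times r$ matrices. Let $W$ be independent of $\Gamma$ and have the $r\times r$ Wishart law with $r+2$ degrees of freedom. This is the law of $\Gamma'^\top\Gamma'$ weighted by $(\det\Gamma')^2/r!$.

**Lemma 7.** *Suppose $\ell\to\ell_0<\infty$. Let $v$ be a function of the profile that is bounded uniformly in $n$, or let $v=a^\top\xi$. Then the following limits hold in distribution.*

(a) *For fixed $\theta$,*
$$T_v/n^{r/2}\to\theta^r\,m_0(\alpha_{\ell_0})^{r/2}\,h(\ell_0)\,|\det(\Gamma W^{-1/2})| .$$

(b) *For $\theta=\vartheta\sqrt{2/n}$ and $\ell_0=0$,*
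$$T_v\to|\det(\mathrm{Id}-\vartheta\Gamma W^{-1/2})| .$$

*Proof.* Consider a profile as in Lemma 5(d), so that $\tan^2\phi$ and $|\tilde\eta|^2$ tend to $\nu$. The Gram matrix of

$$\zeta/\sqrt k,\quad \zeta'/\sqrt k,\quad \tilde\eta/|\tilde\eta|,\quad \tilde b_2/\sqrt k,\ \dots,\ \tilde b_r/\sqrt k$$

is w.o.p. within any fixed distance of the identity. This holds under $\mathbb P_0$, and by (9) under the true law. By (6) and Lemma 5(d), the coefficients of $g/(\sqrt k\cos\phi)$ and $\tilde b_1/\sqrt k$ on the first three of these vectors tend to $U$ and $V$.

Let $\Pi$ be the projection orthogonal to $g$ within $\eta^\perp$, and let $S=(\tilde b^\top\Pi\tilde b)^{1/2}$. It follows that, in probability, $|g|\to\infty$, the ratio $|\tilde b|/|g|$ is bounded, and

$$S/\sqrt k\to\operatorname{diag}(h(\ell_0),1,\dots,1). \tag{15}$$

Put $G=\Pi G_0$, a square matrix of order $k-2$, and $\gamma_0=G_0^\top g/|g|$. Given $\mathcal P,b,g$, these are independent, $\gamma_0$ is standard, and $G$ has the standard law weighted by $(\det G)^2$. The last $k-2$ rows of $M^{-1}\tilde b$ form $Y=G^{-1}\Pi\tilde b$, and its first row is $g^\top\tilde b/|g|^2-\gamma_0^\top Y/|g|$.

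Take polar decompositions $\Pi\tilde b=OS$ and $G^{-1}O=O'W^{-1/2}$, where $O,O'$ have orthonormal columns. Then $W=(O^\top(GG^\top)^{-1}O)^{-1}$ is a Schur complement in $GG^\top$. For standard $G$, it is Wishart with $r$ degrees of freedom and independent of the complementary block. The determinant of that block times $\det W$ is $(\det G)^2$. Under the weighted law, $W$ therefore has $r+2$ degrees of freedom.

Since $R'^\top\xi=0$, the matrix $\Gamma=a_v^\top R'O'$ is standard given $A,b$. The vectors $a_0=a_v^\top e$ and $\gamma=O'^\top\gamma_0$ are bounded in probability. Lemma 3(a) now gives

$$\mathrm{Id}-\theta a_v^\top D=\mathrm{Id}-\theta\,\frac{a_0\,g^\top\tilde b}{|g|^2}-\theta\Big(\Gamma-\frac{a_0\gamma^\top}{|g|}\Big)W^{-1/2}S .$$

Both limits follow from (15), where in (b) we use $k/n\to1/2$. ∎

## 5. The expected number of equilibria

In this section we pass to the limit in the integral of Lemma 2.

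**Theorem 8.** *Consider the random game of fixed rank $r\ge1$, and let $n\to\infty$.*

(a) *For fixed $\theta>0$, $\mathbb EZ/n^{r/2}$ tends to the finite positive number*

$$K_r(\theta)=\frac{(\mathbb E|\det\Gamma|)^2}{r!\,(2\pi)^{r/2}}\int_{\mathbb R^r}e^{-w_\ell^2/(2\theta^2)}\Big(\frac{m_0m_1^2}{m_2}\Big)^{r/2}h(\ell)\,du,$$

*where $\ell=|u|$ and $m_j=m_j(\alpha_\ell)$.*

(b) *For $\theta=\vartheta\sqrt{2/n}$ with fixed $\vartheta>0$,*

$$\mathbb EZ\to\frac1{r!}\,\mathbb E\,\big|\det\Gamma'\,\det(\Gamma'+\vartheta\Gamma)\big| .$$

*For $r=1$ this limit is $1+\frac2\pi(\vartheta-\arctan\vartheta)$.*

*Proof.* Let $N=(1+\theta\sqrt n)^r$. We first show that $H/N$ is at most a fixed integrable function plus a remainder whose integral tends to zero. Here $\ell=\theta|\omega|$ and $|v|=s|\omega|/\sqrt n=w/\theta$. By Lemma 6,

$$H(\omega)\le C\,\mathbb E\big[(s/\sqrt n)^r\,e^{-|v|^2/4}\,(1+\theta|\tilde b|)^r\big]. \tag{16}$$

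Since $\tilde b=b_J-\mathbf 1y^\top b$, we have the two bounds

$$|\tilde b|\le C\sqrt k\,\max|b_{jl}|,\qquad|\tilde b|\le(1+\sqrt k/t)\,|b_J|. \tag{17}$$

The first of them and $s\ge1$ give $H/N\le C(\log n)^re^{-|\omega|^2/(4n)}$. This holds for all $\omega\ne0$, because the proofs of Lemmas 3, 4(a) and 6 use only $\lambda\neq0$. So the ranges $\ell<1/n$ and $\ell>n$ belong to the remainder. The other values of $\omega$ form a set of polynomial volume, on which negligible events also belong to the remainder. We may therefore assume (1) and the conclusions of Lemma 5. By (1) and Cauchy–Schwarz, $|b_J|\le C(kn)^{1/4}$.

In case (a), we use

$$(s/\sqrt n)^re^{-|v|^2/4}\le C\min(1,|\omega|^{-r}).$$

The integral of this bound over $\ell\le n$ is $O(\log n)$. If $k<n^{0.95}$, the first bound in (17) gives $(1+\theta|\tilde b|)^r/N\le n^{-1/50}$, so this event belongs to the remainder. Otherwise, Lemma 5(c) and the second bound give $|\tilde b|\le C\sqrt n\min(1,\ell^{-1/8})$. The contribution to $H/N$ is then at most $C\min(1,|\omega|^{-9r/8})$, which is integrable.

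In case (b), suppose $k<n/10$. Then $|v|\ge\sqrt n/(C\log n)$ by Lemma 5(b), so this event belongs to the remainder. Otherwise $s^2\ge n/30$ and $|\tilde b|\le C\sqrt n$, and the contribution is at most $Ce^{-|\omega|^2/120}$.

It remains to find the pointwise limit. Fix $\omega\ne0$, so that $|v|\le|\omega|$. Lemmas 5 and 6 with (17) show that $T_v/N$ has a bounded second moment. The expectations therefore converge along with the distributions in Lemma 7. The weighted description of $W$, the polar decomposition of $\Gamma'$ and the rotation invariance of $\Gamma$ give, for real $z,z'$,

$$\mathbb E\,|\det(z\,\mathrm{Id}-z'\Gamma W^{-1/2})|=\frac1{r!}\,\mathbb E\,|\det\Gamma'\det(z\Gamma'+z'\Gamma)|. \tag{18}$$

In case (a), $s^2/n\to m_1^2/m_2$ and $|v|\to w_\ell/\theta$. Use (18) with $z=0$, $z'=1$, and substitute $u=\theta\omega$ to obtain $K_r(\theta)$.

In case (b), $s^2/n\to1/\pi$. So $H(\omega)$ tends to the probability density $\pi^{-r/2}\varphi(\omega/\sqrt\pi)$ times the value of (18) for $z=1$, $z'=\vartheta$. For $r=1$, use that two standard normal variables with correlation $\varrho$ have expected absolute product $\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)$, here with $\varrho=(1+\vartheta^2)^{-1/2}$. ∎

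Numerical integration gives $K_1(1)\approx0.4$.

Part (b) also bounds the probability of multiple equilibria. A nondegenerate game has an odd number of equilibria, so $\mathbb P(Z>1)\le(\mathbb EZ-1)/2$. For rank one and $\theta=\vartheta\sqrt{2/n}$, the equilibrium is therefore unique with probability at least $1-\vartheta^3/(3\pi)-o(1)$.

## 6. Many equilibria with positive probability

A large expectation could be due to a few exceptional games. We exclude this by showing that the strategies for nearby parameters are much further apart than the parameters themselves. The exponents in the following lemma are not meant to be optimal.

**Lemma 9.** *There is $\varepsilon_0>0$ with the following property. Let $\sqrt n|\lambda|$ and $\sqrt n|\lambda^*|$ lie in $[1,2]$, let $\varepsilon=\sqrt n|\lambda-\lambda^*|\le\varepsilon_0$, and let $\tau=\max(\varepsilon^{1/3},n^{-1/4})$. Then w.o.p.*

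$$|\lambda-\lambda^*|\le C\tau^{1/4}\,|x(\lambda)-x(\lambda^*)| .$$

*Proof.* A star marks quantities at $\lambda^*$. Assume (1) and the conclusions of Lemma 5 at both parameters, so that $k,s^2,t^2\ge n/C$ at both.

We first show that the supports change little. The payoff losses of the pure strategies are the nonnegative vectors

$$\bar p=(x^\top Ay)\mathbf 1-Ay=(\alpha\mathbf 1-p)/t,\qquad \bar q=(x^\top B_\lambda y)\mathbf 1-B_\lambda^\top x=\kappa(\beta\mathbf 1-q)/s .$$

In the following sum all terms with $A$ cancel:

$$x^\top\bar p^*+x^{*\top}\bar p+y^\top\bar q^*+y^{*\top}\bar q=(y-y^*)^\top b(\lambda-\lambda^*)\le C\varepsilon/\sqrt n. \tag{19}$$

An index $i\in I\setminus I^*$ contributes

$$x_i\,\bar p^*_i=\frac{|c_i-\alpha|}{\rho s}\cdot\frac{|c_i^*-\alpha^*|}{t^*}$$

to the left side. By Lemma 5(a), this is at least $\tau^2/(Cn^{3/2})$ for all but $6\tau n$ of these indices. Hence $|I\setminus I^*|\le6\tau n+C\varepsilon n/\tau^2\le C\tau n$. The same bound holds for $I^*\setminus I$, $J\setminus J^*$ and $J^*\setminus J$.

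Next we show that small changes of the supports leave the equilibrium equations nearly singular. Fix the profile at $\lambda$ and work under $\mathbb P_0$. Fix sets $I^+\supseteq I$ and $J^-\subseteq J$ that differ from $I$ and $J$ in at most $C\tau n$ elements. Let

$$\mathcal X=\mathbb R^{I^+}\cap\xi^\perp,\qquad\mathcal Y=\mathbb R^{J^-}\cap\{\mathbf 1,\eta\}^\perp,$$

and let $\Pi$ be the orthogonal projection onto $\mathcal Y$. For small $\varepsilon_0$, both spaces have dimension at least $n/C$.

Since $\Pi q=0$, (5) shows that $\Pi A^\top\xi=s\,\Pi b\lambda$, and that $\Pi b$ is standard except for a factor $1/\kappa\ge1/\sqrt5$ in its first column. With probability at least $1-e^{-n/C}$, the smallest singular value of $\Pi b$ is thus at least $\sqrt n/C$.

The map $\Pi A^\top:\mathcal X\to\mathcal Y$ is standard and independent of $b$. Let $L_1$ be its component in the range of $\Pi b$, and let $\mathcal K$ be the kernel of its component orthogonal to that range. Then $\mathcal K$ is a uniformly random subspace of $\mathcal X$, independent of $L_1$, of dimension at most $C\tau n$.

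The restriction of $L_1$ to $\mathcal K$ has a squared Euclidean norm that is chi-squared with $r\dim\mathcal K$ degrees of freedom. The squared projection of $\mathbf 1$ onto $\mathcal K$ is at most $n$ times a ratio of chi-squared variables with $\dim\mathcal K$ and $\dim\mathcal X$ degrees of freedom. So for small $\varepsilon_0$, with probability at least $1-e^{-\sqrt\tau\,n/C}$,

$$|L_1z|+|\mathbf 1^\top z|\le C\tau^{1/4}\sqrt n\,|z|\qquad\text{for all }z\in\mathcal K. \tag{20}$$

There are at most $e^{C\tau n\log(1/\tau)}$ choices of $I^+,J^-$. For small $\varepsilon_0$, the singular value bound and (20) hold w.o.p. for all of them. By (9), this remains true under the actual law.

Now take $I^+=I\cup I^*$ and $J^-=J\cap J^*$, and write $x^*-x=z_0\xi+z$ with $z\in\mathcal X$. In both equilibria, the column payoffs are constant on $J^-$. Therefore

$$\Pi A^\top z=\Pi b\,(\lambda^*-\lambda-z_0s\lambda).$$

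So $z\in\mathcal K$, and (20) gives $|\lambda^*-\lambda-z_0s\lambda|\le C\tau^{1/4}|z|$. Furthermore $z_0s=-\mathbf 1^\top z$ and $|\lambda|\le2/\sqrt n$, so (20) also gives $|z_0s\lambda|\le C\tau^{1/4}|z|$. The claim follows from $|z|\le|x^*-x|$. ∎

We combine this lemma with the classical second-moment argument for occupation densities (see Geman and Horowitz, 1980).

**Theorem 10.** *For fixed $r\ge1$ and $\theta>0$ there is $\delta>0$ such that, for all large $n$,*

$$\mathbb P\big(\delta n^{r/2}\le Z\le n^{r/2}/\delta\big)\ge\delta .$$

*Proof.* By Theorem 8 and Markov's inequality, only the lower bound on $Z$ needs proof. We use the variable $\omega$, also for the cells, and write $X(\omega)=\sqrt n\,x(\lambda)$, so that $f=\omega-a^\top X$. Fix a ball $\Omega$, independent of $n$, any two of whose points satisfy the hypotheses of Lemma 9.

Let $K$ be a large constant. Call $\omega\in\Omega$ *deep* if $|D|\le n$ and the ball of radius $n^{-K}$ around $\omega$ lies in its cell. This depends only on $A,b$.

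Each $\omega$ is deep with probability $1-o(1)$. Indeed, Lemma 6 and (17) give $|D|\le n$ with that probability. Lemma 4(b) shows that, with that probability, all $|c_i-\alpha|$ and $|d_j-\beta|$ exceed $n^{-C}$. Then $x_i$ for $i\in I$ and $\bar q_j$ for $j\notin J$ also exceed $n^{-C}$. These are the affine functions whose positivity defines the cell, and by (1) their gradients are at most $n^C$.

Take an $n^{-K-2}$-net in $\Omega$ of polynomial size. Let $\mathcal S$ be the event that the conclusion of Lemma 9 holds for all pairs of net points. It depends only on $A,b$ and holds w.o.p. Two deep points $\omega,\omega^*$ in different cells have distance at least $n^{-K}$. Moving them to the net changes $X$ by at most $\theta n^{-K-1}$. On $\mathcal S$, such pairs therefore satisfy

$$|X(\omega)-X(\omega^*)|\ge|\omega-\omega^*|\,\min\big(|\omega-\omega^*|^{-1/12},\,n^{1/16}\big)/C .$$

Integration over these pairs gives

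$$\iint\frac{d\omega\,d\omega^*}{|X(\omega)-X(\omega^*)|^r}\le C\int_{n^{-K}}^{C}\big(u^{r/12}+n^{-r/16}\big)\frac{du}u\le C. \tag{21}$$

Let $\Omega'$ be the set of deep points with $|f(\omega)|\le K$ and $|\det f'(\omega)|\ge n^{r/2}/K$, or the empty set if $\mathcal S$ fails. We have $|X(\omega)|=\sqrt n/s\le C$ w.o.p., and Lemma 7(a) with $v=a^\top\xi$ applies to $\det f'(\omega)$. So for large $K$, every $\omega\in\Omega$ satisfies $\liminf_n\mathbb P(\omega\in\Omega')\ge3/4$. By Fatou's lemma, $\mathbb E\operatorname{vol}\Omega'\ge\frac12\operatorname{vol}\Omega$ for large $n$.

The image under $f$ of Lebesgue measure on $\Omega'$ has the bounded density

$$L(z)=\sum_{\omega\in\Omega',\ f(\omega)=z}|\det f'(\omega)|^{-1},$$

which vanishes for $|z|>K$. We have $\int L=\operatorname{vol}\Omega'$ and

$$\int L^2=\lim_{\varepsilon\to0}\frac{\operatorname{vol}\{(\omega,\omega^*)\in\Omega'\times\Omega' : |f(\omega)-f(\omega^*)|\le\varepsilon\}}{\operatorname{vol}\{z\in\mathbb R^r : |z|\le\varepsilon\}} .$$

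Pairs in the same cell contribute at most $Kn^{-r/2}\operatorname{vol}\Omega$, because $f$ is affine there. For the other pairs, condition on $A,b$. Then $f(\omega)-f(\omega^*)$ is normal with covariance $|X(\omega)-X(\omega^*)|^2\,\mathrm{Id}$. Hence (21) and Fatou's lemma give $\mathbb E\int L^2\le C$.

Apply the Paley–Zygmund inequality to $L(z)$ with $z$ uniform in the ball $|z|\le K$. It shows that for some nonrandom $z$ in this ball, $\mathbb P(L(z)\ge1/C)\ge1/C$. On this event, $f(\omega)=z$ has at least $n^{r/2}/(CK)$ solutions.

By (2), these solutions give distinct equilibria of the game in which $a$ is replaced by $a+\mathbf 1z^\top/\sqrt n$. This shift has norm $|z|\le K$, so its likelihood ratio has second moment at most $e^{K^2}$. By Cauchy–Schwarz, the unshifted game has that many equilibria with probability at least $e^{-K^2}/C^2$. ∎

## 7. Conclusions

In the Gaussian model of fixed strength, each unit of rank multiplies the expected number of equilibria by a factor of order $\sqrt n$. Rank-1 games thus share the polynomial-time solvability of zero-sum games but not their generic uniqueness. With probability bounded away from zero, the binary search of Adsul et al. (2021) returns one of order $\sqrt n$ equilibria.

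Several questions remain. Theorem 10 does not show that the probability of many equilibria is close to one. We conjecture that $Z/n^{r/2}$ converges in distribution to a positive random variable.

The true roughness of the path is also open. Heuristically, after scaling, the middle term of (19) is quadratic in the change of the parameter, and the left side is cubic in the change of the strategies. This suggests a Hölder exponent of $2/3$, of which Lemma 9 proves only a weak one-sided form.

Finally, our proofs use Gaussian entries, square games, and a low-rank term that is added to one player's payoffs. We do not know what happens if both players share that term, or how the power law turns into exponential growth when the rank grows with $n$.
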